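# An Elementary Convergence Proof for Iterative Robust Kernel PCA with Bounded Iterates and Convergent Weighted Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Yeh state that their iterative robust kernel principal component analysis (rKPCA) converges almost surely to the leading weighted eigenvectors. Their argument treats the iterates as bounded and the weighted covariance as constant. Two examples show that the statement is false without assumptions of this kind. For bounded, nondegenerate data and a class of weight functions containing theirs, we give an elementary proof on runs whose iterates are bounded and whose weighted moments converge. Three scalar drift relations replace Ljung's theorem and the case analysis of differential equations, and a quadratic form excludes the wrong limits. With fixed weights, this gives the whole theorem on bounded runs. With adaptive weights, we also exclude a null set of initial means, and we require a polynomial rate for the moments if a non-leading eigenvalue is repeated. Local stability is proved for the averaged system with fixed covariance.

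*Keywords:* Kernel principal component analysis, generalized Hebbian algorithm, robust estimation, almost sure convergence.

## 1. Introduction

Kernel principal component analysis (KPCA) finds nonlinear structure by diagonalizing a covariance in feature space [2]. The diagonalization is costly, and a few outliers can distort it. The iterative rKPCA of Huang and Yeh [1] addresses both problems by processing one observation at a time and discounting those with large residuals. Its main guarantee, Theorem 2 of [1], says that randomly initialized iterates converge almost surely to the leading eigenvectors of a weighted covariance, and that the system is locally asymptotically stable.

The proof in [1] goes through six conditions for Ljung's theorem [8] and then studies a differential equation coordinate by coordinate. It leaves three points open. Boundedness is checked for the data but not for the iterates. The weighted covariance is held constant, although it depends on the iterates. Finally, the coordinate along the desired eigenvector is assumed to be nonzero, which does not show that the noisy iteration avoids the other equilibria.

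The first two gaps cannot be closed in general: **the theorem as printed is false** (Section 4). We therefore assume boundedness, and we relax constancy of the weighted moments to convergence. The third gap we close. For fixed weights, which is the system analysed in [1], we obtain every conclusion of the theorem on bounded runs, under its original spectral hypothesis. The same proof covers adaptive weights for almost every initial mean, with a rate condition when a non-leading eigenvalue is repeated.

The proof works directly on the recursion. It cites no stochastic approximation theorem and no stable manifold theorem. Beyond calculus and linear algebra, it needs the strong law, $L^2$ martingale convergence, Fubini's theorem, stability by linearization, and the fact that a nonzero analytic function vanishes only on a null set.

Section 2 recalls earlier work, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the appendix.

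## 2. Related Previous Work

### 2.1. Robust Kernel Principal Component Analysis

A finite kernel basis represents an observation $x$ by $h=(K(x,u_1),\dots,K(x,u_d))^\top$. For a centre $\mu\in\mathbb R^d$ and directions $\Gamma=(\gamma_1,\dots,\gamma_l)\in\mathbb R^{d\times l}$ with $l\le d$, write
$$\theta=(\mu,\Gamma),\qquad y=h-\mu,\qquad z(h,\theta)=\tfrac12\big(|y|^2-|\Gamma^\top y|^2\big).\tag{1}$$
Robust PCA [4] and its kernel version [3] minimize $\mathrm E\,\Psi(z)$ over $\mu$ and orthonormal $\Gamma$. An observation then receives the weight $\psi(z)$, where $\psi=\Psi'$. The choices in [1] are $\psi(z)=1$, $e^{-\beta z}$ and $(1+e^{\beta(z-z_0)})^{-1}$, with $\beta>0$.

### 2.2. Iterative Kernel Principal Component Analysis

The update descends from Oja's rule [5], Sanger's generalized Hebbian algorithm [6] and the kernel Hebbian algorithm [7]. Sanger's proof, which [1] follows, combines Ljung's theorem with induction over the columns. We keep that induction. Hornik and Kuan [9] analyse the stability of equilibria of such algorithms, and the unweighted case of our linearization is classical.

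For one unweighted column, Duflo [10] proves almost sure convergence and Chou and Wang [11] obtain rates. Our inequality (9) adapts the logistic inequality in [11, (1.9)]. Recent results for several columns, such as [12], concern a different update that orthonormalizes at every step.

Avoidance of unstable points from a random start is proved for deterministic methods by Lee et al. [13], and for stochastic recursions by Qiu et al. [14]. Our Lemma 2 follows the plan of [14]: fix the data, change variables, and show that the trapped states form a null set. We replace their Lyapunov–Perron construction by the indefinite quadratic form of the Lyapunov–Chetaev instability argument [16], applied to the difference of two runs. Absorbing noise into a tail sum is also a standard device [15].

## 3. Iterative Robust KPCA and Its Asymptotic Stability

### 3.1. Formulation of Iterative Robust KPCA

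Algorithm 1 of [1], with the weight given in its equations (16) and (17), is
$$\theta_{t+1}=\theta_t+\tfrac1tH(\theta_t,h_t),\qquad H^{\mu}=wy,\qquad H^{\gamma_k}=w\Big(I-\sum_{j\le k}\gamma_j\gamma_j^\top\Big)yy^\top\gamma_k .\tag{2}$$
The iterates need not be orthonormal. We evaluate $z$ by (1) throughout, since this is the expression that [1] differentiates to update $\Gamma$.

The weights are *adaptive* if $w=\psi(z(h,\theta))$ with $\psi$ nonconstant. They are *fixed* if $w=\psi(z(h,\theta^\circ))$ for a given $\theta^\circ$, which includes conventional KPCA. We assume the following throughout.

- The vectors $h,h_1,h_2,\dots$ are i.i.d. and bounded, with nonsingular covariance. Both restrictions also appear in the proof in [1].
- The function $\psi$ is positive, nonincreasing and real analytic on $\mathbb R$, as all three choices above are.

Suitable scaling guarantees bounded iterates. The two theorems below do not rely on this fact.

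**Property 1.** *Suppose that $\psi\le1$ and that the columns of $\Gamma_1$ have norm at most $R$. There is $\sigma_0=\sigma_0(l,R)>0$ such that $\theta_t$ is almost surely bounded whenever $\mu_1$ and the data lie in a convex set of diameter at most $\sigma_0$.*

### 3.2. Asymptotic Stability

Let $M_t=(\mathrm E\,w,\ \mathrm E\,wh,\ \mathrm E\,whh^\top)$, where the expectation is over $h$ at the state $\theta_t$. Call a run *settled* if $\theta_t$ is bounded and $M_t$ has a limit $M=(\kappa,m,S)$. The limit may depend on the run. Put
$$\mu^*=m/\kappa,\qquad C=S-\kappa\mu^*\mu^{*\top},\qquad \Sigma=C/\kappa .$$
On a bounded run the weights are bounded away from zero, so $\kappa>0$ and $C$ is positive definite.

**Theorem 1 (Convergence of the mean).** *On almost every settled run, $\mu_t\to\mu^*$.*

**Theorem 2 (Convergence and stability of the directions).** *Let $\Gamma_1$ have a density and be independent of the data. Let $\mu_1$ be arbitrary for fixed weights, and outside a certain Lebesgue null set for adaptive weights. Consider the settled runs on which*

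1. *the $l$ largest eigenvalues of $\Sigma$ are simple, and*
2. *either the remaining eigenvalues are simple, or $M_t-M=O(t^{-\alpha})$ for some $\alpha>0$.*

*On almost every such run, $\Gamma_t$ converges to a matrix $\Gamma^*$ whose columns are unit eigenvectors for the $l$ largest eigenvalues, in decreasing order. Moreover, $\Gamma^*$ is a locally exponentially stable equilibrium of*
$$\dot\Gamma=\Sigma\Gamma-\Gamma\,\mathcal{UT}(\Gamma^\top\Sigma\Gamma),\tag{3}$$
*where $\mathcal{UT}$ retains the upper triangle, including the diagonal.*

By continuity, $\mu^*$ and $\Sigma$ are then the weighted mean and covariance at $(\mu^*,\Gamma^*)$. These are the targets (21) and (22) of [1]. Equation (3) is the system (28) whose stability is studied there.

For fixed weights, $M_t$ is constant. Every bounded run is then settled and condition 2 is automatic, so only the spectral hypothesis of [1] remains. For adaptive weights, being settled is a real restriction, but every convergent run satisfies it.

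## 4. Counterexamples

Both examples use the linear kernel with the standard basis.

**Example 1 (Unbounded iterates).** Take $d=l=1$, $w=1$, $\mu_1=0$, and $h=\pm1$ with equal probabilities. Then $\mu_{t+1}$ is the mean of the first $t$ observations. By the strong law, there is an integer $N$ such that, with positive probability, $|h_1+\dots+h_n|\le N+n/2$ for all $n$. Prefixing such a sequence by $2N$ alternating signs shows that, with positive probability, $|y_t|\ge1/2$ for all $t$. The update is
$$\Gamma_{t+1}=\Gamma_t\big[1-y_t^2(\Gamma_t^2-1)/t\big].$$
On this event, $\Gamma_t^2\ge1+12t$ implies $\Gamma_{t+1}^2\ge4\Gamma_t^2\ge1+12(t+1)$. A Gaussian initial value therefore diverges with positive probability.

**Example 2 (Bounded iterates that miss the target).** Take $d=l=2$, let $h$ be uniform on the four points $\sigma(\pm2,\pm1)$, and let $\psi(z)=(1+e^{4z/\sigma^2})^{-1}$. Give $\Gamma_1$ a density with bounded support, and take $\mu_1$ in the convex hull of the data. For small $\sigma$, almost every run is bounded by Property 1.

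At every orthogonal $\Gamma$ we have $z=0$ and $w=1/2$. The limit asserted in [1] is therefore $\mu^*=0$, $\Gamma^*=\mathrm{diag}(\pm1,\pm1)$, with $C=\sigma^2\mathrm{diag}(2,\tfrac12)$. By (10) below, the averaged adaptive system, linearized there, acts on the two off-diagonal coordinates of $\Gamma$ by
$$\sigma^2\begin{pmatrix}5/2&4\\-1/2&-1/2\end{pmatrix}.$$
The eigenvalues are $\sigma^2/2$ and $3\sigma^2/2$, so the target is unstable. If $\Gamma_t\to\Gamma^*$, then the run is settled and $\mu_t\to0$ by Theorem 1. By Lemma 2, this has probability zero for almost every $\mu_1$.

Thus boundedness alone does not suffice, and the stability of (3) need not carry over to the adaptive system.

## 5. Conclusion

Under the hypotheses of Theorem 2, convergence of iterative rKPCA reduces to scalar drift estimates, and random initialization selects the leading eigenvectors. For fixed weights this proves the theorem of [1] on bounded runs. Under the scaling of Property 1, it holds on almost every run.

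For adaptive weights, Example 2 rules out an unconditional theorem, and we give no criterion for a run to settle. We do not know whether the exceptional set of initial means or condition 2 can be removed.

## 6. Appendix: Proofs of Theorems 1 and 2 and Property 1

Write $Du_t=t(u_{t+1}-u_t)$. If $u_t$ and $Du_t$ are bounded, the steps tend to zero, so the limit points of $u_t$ form a connected set. For smooth $f$, Taylor's formula then gives the chain rule $Df(u_t)=\partial f(u_t)Du_t+O(1/t)$.

**Lemma 1.** *Let $u_t$ and $Du_t$ be bounded real sequences.*

*(a) Suppose that for some $\delta>0$ we have $Du_t\ge\delta$ whenever $t$ is large and $|u_t-c|\le\delta$. Then $c$ is not a limit point of $u_t$. The same holds with $Du_t\le-\delta$.*

*(b) If $Du_t=a_tu_t+O(t^{-\alpha})$, where $a_t\to a$ and $0<\alpha<|a|$, then $u_t=O(t^{-\alpha})$.*

*Proof.* (a) Eventually the steps are smaller than $\delta/2$. Since $\sum1/t=\infty$, a late visit to $[c-\delta,c+\delta]$ ends above $c+\delta$. The sequence then stays above $c+\delta/2$. For the other sign, consider $-u_t$.

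(b) If $a<0$, then $v_t=t^\alpha|u_t|$ eventually satisfies $Dv_t\le-\delta v_t+O(1)$ for some $\delta>0$, so it is bounded. If $a>0$, solving backwards from time $T$ gives, for large $t$,
$$|u_t|\le|u_T|\prod_{t\le j<T}(1+a_j/j)^{-1}+\sum_{j\ge t}O(j^{-1-\alpha}).$$
Let $T\to\infty$. ∎

### 6.1. Proof for Theorem 1

Let $\bar H(\theta)=\mathrm E\,H(\theta,h)$ and $\xi_t=H(\theta_t,h_t)-\bar H(\theta_t)$. For each integer $N$, the martingale $\sum_t t^{-2/3}\xi_t\mathbf 1_{\{|\theta_t|\le N\}}$ is bounded in $L^2$. Hence $\sum_t t^{-2/3}\xi_t$ converges on almost every bounded run. Summation by parts gives
$$r_t:=\sum_{j\ge t}\xi_j/j=O(t^{-1/3}),\qquad\text{and}\qquad D(\theta_t+r_t)=\bar H(\theta_t).$$

Fix such a run that is also settled. Here and in Steps 1 and 2 below, we write $\theta_t$ for $\theta_t+r_t$, which changes no limits. With $\varepsilon_t=|M_t-M|+t^{-1/3}\to0$, we have
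$$D\mu_t=-\kappa(\mu_t-\mu^*)+O(\varepsilon_t),\tag{4}$$
$$D\gamma_{k,t}=\Big(I-\sum_{j\le k}\gamma_{j,t}\gamma_{j,t}^\top\Big)C\gamma_{k,t}+O(\varepsilon_t+|\mu_t-\mu^*|).\tag{5}$$
Lemma 1(a), applied to each coordinate of (4), gives $\mu_t\to\mu^*$. ∎

### 6.2. Proof for Theorem 2

We first show, by induction on $k$, that column $k$ converges to zero or to a unit eigenvector of $C$ orthogonal to the earlier limits. We then exclude the wrong limits.

**Step 1: Convergence of a column.** Suppose the claim holds for $j<k$, with limits $\gamma_j^*$. Then $\Pi=\sum_{j<k}\gamma_j^*\gamma_j^{*\top}$ is an orthogonal projection commuting with $C$. Write $\gamma=\gamma_{k,t}$ and $\rho=\gamma^\top C\gamma\ge\lambda_{\min}(C)|\gamma|^2$. By (5),
$$D\gamma=(I-\Pi)C\gamma-\rho\gamma+o(1).\tag{6}$$
Apply Lemma 1(a) to the following two relations in turn:
$$D|\Pi\gamma|^2=-2\rho|\Pi\gamma|^2+o(1),\qquad\text{so }\ \Pi\gamma\to0;\tag{7}$$
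$$D|\gamma|^2=2\rho(1-|\gamma|^2)+o(1),\qquad\text{so }\ \limsup|\gamma|\le1.\tag{8}$$

Suppose $\gamma\not\to0$. Let $\lambda$ be the largest eigenvalue of $C$ whose spectral projection $Q$ satisfies $u:=|Q\gamma|^2\not\to0$. Let $\lambda'$ be the next smaller eigenvalue, or $0$ if there is none. By (8), $\rho\le\lambda u+\lambda'(1-u)+o(1)$. Therefore
$$Du=2(\lambda-\rho)u+o(1)\ \ge\ 2(\lambda-\lambda')\,u(1-u)-o(1).\tag{9}$$
By Lemma 1(a), $u$ has no limit point in $(0,1)$. Connectedness gives $u\to1$, and then (8) gives $\gamma-Q\gamma\to0$. If $\lambda$ is simple, connectedness forces $\gamma$ to converge to one of its two unit eigenvectors. Together with (7), this completes the induction when all eigenvalues are simple.

**Step 2: Repeated eigenvalues.** In this case condition 2 supplies a rate. We allow $\alpha>0$ to decrease finitely many times. By (4) and Lemma 1(b), the error in (5) is $O(t^{-\alpha})$. Add to the induction hypothesis that $\gamma_{j,t}$ is within $O(t^{-\alpha})$ of $\mathrm{span}(\gamma_1^*,\dots,\gamma_j^*)$. Then $x=(I-\Pi)\gamma$ satisfies
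$$Dx=(C-\rho I)x+O(t^{-\alpha}).$$

If $\gamma\to0$, then $\rho\to0$. Lemma 1(b), applied in an eigenbasis, gives $x=O(t^{-\alpha})$, as required.

Otherwise $\rho\to\lambda$, and the same lemma gives $(I-Q)x=O(t^{-\alpha})$. The vector $v=Qx$ satisfies $|v|\to1$ and $Dv=(\lambda-\rho)v+O(t^{-\alpha})$. The first term is radial, so $D(v/|v|)=O(t^{-\alpha})$. Summing gives $v/|v|=\gamma_k^*+O(t^{-\alpha})$ for a unit eigenvector $\gamma_k^*$ with $\Pi\gamma_k^*=0$. Both induction claims follow.

**Step 3: The right limit is stable for (3), and wrong limits are unstable.** Call a point *unstable* if the Jacobian $J=\partial\bar H$ there has a positive real eigenvalue. At the limit $\theta^*$, continuity gives $\mathrm E\,wy=0$ and $\mathrm E\,wyy^\top=C$.

Suppose some $\gamma_k^*=0$. Choose an eigenvector $q$ of $C$ orthogonal to all columns, with eigenvalue $\nu>0$. The linearization of $q^\top\bar H^{\gamma_k}$ is $\nu\,q^\top\delta\gamma_k$. Thus $\nu$ is an eigenvalue of $J$, and $\theta^*$ is unstable.

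Otherwise, extend $q_k=\gamma_k^*$ to an orthonormal basis with $Cq_i=\nu_iq_i$. Use the coordinates $y_i=q_i^\top y$, $v_i=q_i^\top\delta\mu$ and $X_{ik}=q_i^\top\delta\gamma_k$, where $i\le d$ and $k\le l$. The first variation of the weight is $b\zeta$, where
$$\zeta=-\delta z=\sum_{i>l}v_iy_i+\sum_{i,k}X_{ik}y_iy_k .$$
Here $b=-\psi'(z)\ge0$ for adaptive weights, and $b=0$ for fixed weights. Differentiating (2) and taking expectations shows that $J$ acts by
$$\begin{aligned}\dot v_i&=-\kappa v_i+\mathrm E[b\zeta y_i],\\ \dot X_{ik}&=(\nu_i-\nu_k)X_{ik}+\mathrm E[b\zeta y_iy_k]&&(i>k),\\ \dot X_{ik}&=-\nu_k(X_{ik}+X_{ki})&&(i\le k).\end{aligned}\tag{10}$$

With $b=0$, the $X$ equations are $\kappa$ times the linearization of (3). They are triangular, with eigenvalues $\nu_i-\nu_k$ for $i>k$, $-\nu_k$ for $i<k$, and $-2\nu_k$ for $i=k$. At the ordered leading eigenvectors, all of these are negative by condition 1. This proves the stability assertion.

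At any other orthonormal limit, $g=\nu_i-\nu_k>0$ for some $i>k$. We look for an eigenvector of (10) with eigenvalue $s\ge g$. The last line of (10) is solved by
$$X_{kk}=0,\qquad X_{ki}=-\frac{\nu_i}{s+\nu_i}X_{ik}\quad(k<i\le l).$$
Write $\zeta=p^\top\phi$, where $\phi$ lists the monomials in the table. The eigenvalue equations for the corresponding coordinates become $L(s)p=\mathrm E[b\phi\phi^\top]p$, with $L(s)$ diagonal.

| Entry of $\phi$ | Entry of $p$ | Entry of $L(s)$ |
|---|---|---|
| $y_i$, $\ i>l$ | $v_i$ | $s+\kappa$ |
| $y_iy_k$, $\ k\le l<i$ | $X_{ik}$ | $s-\nu_i+\nu_k$ |
| $y_iy_k$, $\ k<i\le l$ | $sX_{ik}/(s+\nu_i)$ | $(s-\nu_i+\nu_k)(1+\nu_i/s)$ |

The symmetric matrix $L(s)-\mathrm E[b\phi\phi^\top]$ has a nonpositive diagonal entry at $s=g$, and it is positive definite for large $s$. It is therefore singular at some $s\ge g$. A nonzero null vector $p$, completed by $v_i=\mathrm E[b\zeta y_i]/(s+\kappa)$ for $i\le l$, gives the required eigenvector. Hence every wrong limit is unstable.

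**Step 4: Unstable limits have probability zero.** The following lemma, which concerns the original iterates (2), finishes the proof.

**Lemma 2.** *For initial values as in Theorem 2, the probability that $\theta_t$ converges to an unstable point is zero.*

*Proof.* First take adaptive weights. Fix a data sequence along which the averages of $\partial H(\theta,h_t)$ converge to $\partial\bar H(\theta)$ for every $\theta$. Almost every sequence qualifies, by the strong law at rational points and local equicontinuity.

Let $\theta^*$ be unstable, with $Je=se$, $s>0$ and $e\ne0$. Choose $c\in(0,2s)$ that is not an eigenvalue of the map $V\mapsto VJ+J^\top V$ on symmetric matrices. There is then a symmetric $V$ with
$$VJ+J^\top V=cV+I,\qquad\text{and hence}\qquad e^\top Ve=\frac{|e|^2}{2s-c}>0 .$$
Put $J_t=\partial H(\theta^*,h_t)$ and $R_t=t^{-1}\sum_{j<t}(J_j-J)$. Then $R_t\to0$ and $DR_t=J_t-J-R_{t+1}$.

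Suppose two runs on these data stay in an open ball $B$ about $\theta^*$ from time $n$ on. Their difference satisfies $D\Delta_t=(J_t+P_t)\Delta_t$, where $\|P_t\|$ is at most a constant times the radius of $B$. For $x_t=(I-R_t)\Delta_t$, this gives
$$Dx_t=\big[J+P_t+R_{t+1}(I-J_t-P_t)\big](I-R_t)^{-1}x_t .$$
For $B$ small and $n$ large, the matrix on the right is as close to $J$ as we wish, uniformly in $t\ge n$ and in the two runs. The equation for $V$ then yields
$$D(x_t^\top Vx_t)\ge c\,x_t^\top Vx_t .$$
If $x_n$ were a nonzero multiple of $e$, then $x_t^\top Vx_t$ would tend to infinity, contradicting boundedness. So the Borel set of states at time $n$ whose runs stay in $B$ meets each line parallel to $(I-R_n)^{-1}e$ at most once. By Fubini's theorem, it is null.

To return to time $1$, note that each step of (2) is an analytic map. At $\Gamma=0$ its Jacobian is block diagonal. Each column has the invertible block $I+wyy^\top/t$. With $r=|y|$, the eigenvalues of the $\mu$ block are among
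$$1-\tfrac1t\psi(r^2/2)\qquad\text{and}\qquad1-\tfrac1t\tfrac{d}{dr}\big[r\psi(r^2/2)\big].$$
Neither analytic function vanishes identically, because $\psi$ is nonconstant. Each step is therefore a local diffeomorphism off a null set, and so preimages of null sets are null.

Countably many of the balls $B$ cover all unstable points. A run converging to such a point eventually stays in one of them. The initial states of these runs thus form a null set, and Fubini's theorem over $\mu_1$, $\Gamma_1$ and the data gives the claim.

For fixed weights, $\mu_t$ depends only on $\mu_1$ and the data, and we may suppose that it converges. The matrix $J$ is block triangular with $\mu$ block $-\kappa I$, so its positive eigenvalue belongs to the $\Gamma$ block. Apply the same argument to $\Gamma$ alone, with $J_t=\partial_\Gamma H^\Gamma((\mu_t,\Gamma^*),h_t)$. The averages of these matrices converge to that block, and no value of $\mu_1$ is excluded. ∎

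### 6.3. Proof for Property 1

Take $\sigma_0\le1$. Each $\mu_{t+1}$ is a convex combination of $\mu_t$ and $h_t$, so $|y|\le\sigma_0$. Since $z$ is bounded above, $w$ is bounded away from zero.

Put $N_k=|\gamma_k|^2$, $p=y^\top\gamma_k$ and $v=(I-\sum_{j<k}\gamma_j\gamma_j^\top)y$. The updated column is $(1-wp^2/t)\gamma_k+wpv/t$. As long as $wp^2\le t$, convexity of the squared norm gives
$$DN_k\le w|v|^2-wp^2N_k\le\Big(1+\sum_{j<k}N_j\Big)^2-wp^2N_k.\tag{11}$$
Dropping the last term and inducting on $k$ gives $N_k\le A(1+\log t)^A$ for some $A=A(l,R)$. This bound holds up to and including the first time at which some column has $wp^2>t$. Since $wp^2\le\sigma_0^2N_k$, there is no such time when $\sigma_0$ is small enough.

Given the past, the mean of $wp^2N_k$ is at least $cN_k^2$ for a constant $c>0$. By the logarithmic bound, its fluctuations divided by $t$ sum to an $L^2$-bounded martingale. Absorb the tails of this sum into $N_k$, as in Section 6.1, to obtain $\tilde N_k=N_k+o(1)$. If the earlier columns are bounded, (11) becomes $D\tilde N_k\le O(1)-cN_k^2$, so $N_k$ is bounded. Induction on $k$ completes the proof. ∎
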